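\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\stol}{s_{\mathtt{tol}}}

\title{Proximal points from inexact subgradients:\\ a counterexample, a repair and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hare and Planiden proposed a bundle method that approximates the proximal point of a convex function from subgradients with error below $\varepsilon$. Their main theorem places every accumulation point within $\varepsilon/r$ of the proximal point, where $r$ is the prox-parameter. We show that this theorem is false as stated: in one dimension, the error can already be of order $\sqrt{\varepsilon}$. We therefore prove two corrected statements, both from a single short lemma. The first obtains the full bound $\varepsilon/r$, under the same hypotheses, after changing the heights of the cutting planes and halving the stopping threshold. The second leaves the algorithm unchanged and gives an asymptotically sharp bound on its error.
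\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R$ be convex, and fix a prox-centre $z\in\R^n$ and a prox-parameter $r>0$. We are concerned with computing
$$x^*=\Prox_f^r(z):=\argmin_y\left\{f(y)+\frac r2\|y-z\|^2\right\}.$$
This operator goes back to Moreau \cite{Moreau}, and its use in minimization to Martinet \cite{Martinet} and Rockafellar \cite{Rock76}. When exact subgradients are available, $x^*$ is the limit of the proximal points of a sequence of cutting-plane models \cite{CL}.

Hare and Planiden \cite{HP} adapted that scheme to an oracle that supplies $f(x)$ together with a vector within $\varepsilon$ of $\partial f(x)$. Their main convergence result \cite[Theorem 4.10]{HP} asserts that if the algorithm never stops, then
\begin{equation}\label{claim1}
\|p-x^*\|\le\frac{\varepsilon}{r}\quad\mbox{for every accumulation point $p$ of the iterates.}
\end{equation}
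Its companion \cite[Corollary 4.5]{HP} asserts that if the algorithm stops with tolerance $\stol\ge0$, then its output $\hat x$ satisfies
\begin{equation}\label{claim2}
\|\hat x-x^*\|\le\stol+\frac{\varepsilon}{r}.
\end{equation}

Both assertions are false for the algorithm of \cite{HP}, so we cannot offer a proof of them as they stand. Either the algorithm or the bound has to change, and we treat both options.
\begin{itemize}
\item[(i)] \emph{The same bounds.} Replace each value $f(x_i)$ in the model and in the stopping test by $-\frac r2\|x_i-z\|^2$, and halve the stopping threshold. Then \eqref{claim1} and \eqref{claim2} hold for every finite convex $f$, with the same oracle and the same bundle rules (Theorem \ref{thm:modified}).
\item[(ii)] \emph{The same algorithm.} For the method of \cite{HP}, both assertions hold with $\sqrt{\varepsilon(\|g_0\|+\varepsilon)}$ in place of $\varepsilon$, where $g_0$ is the oracle's vector at $z$ (Theorem \ref{thm:original}). This is sharp as $\varepsilon\to0$, including the leading constant.
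\end{itemize}
In each case, the algorithm terminates whenever $\stol>0$.

\begin{rem}
The argument in \cite{HP} passes through a list of model properties, four further auxiliary results and a limit along subsequences, and it treats the stopping test separately. Here one lemma shows that the quantity in the stopping test tends to zero, and evaluating the cuts at $x^*$ bounds the error in terms of that quantity. No result of \cite{HP} is used.
\end{rem}

Section \ref{sec:prelim} collects the background. Section \ref{sec:method} states the two variants of the algorithm and discusses earlier work. The convergence proofs are in Section \ref{sec:conv}, the counterexample is in Section \ref{sec:example}, and Section \ref{sec:conc} closes with some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The function $f$ is convex and finite on $\R^n$, the norm is Euclidean, and
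$$q(x):=\frac r2\|x-z\|^2.$$
We use the following textbook properties of a finite convex function $\psi$ on $\R^n$ \cite[\S\S 10, 23, 24]{Rock70}. It is Lipschitz on bounded sets. Its subdifferential $\partial\psi(x)$ is nonempty and convex, and is uniformly bounded for $x$ in a bounded set. Finally, $\partial\psi$ is monotone: $(v-w)^\top(x-y)\ge0$ for $v\in\partial\psi(x)$ and $w\in\partial\psi(y)$.

Numbered references to \cite{HP} are to its arXiv version.

\subsection{The proximal point}

For a finite convex function $\psi$, the optimality condition for $\psi+q$ reads
\begin{equation}\label{opt}
y=\Prox_\psi^r(z)\iff r(z-y)\in\partial\psi(y).
\end{equation}
Expanding $q$ about $y$ gives, for all $x,y\in\R^n$,
\begin{equation}\label{square}
q(x)+r(z-y)^\top(x-y)=q(y)+\frac r2\|x-y\|^2.
\end{equation}
To approximate $x^*$, we may call an oracle that returns, at a point $x_k$, the value $f(x_k)$ and a vector $\tilde g_k$ with
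$$\dist(\tilde g_k,\partial f(x_k))\le\varepsilon.$$
The algorithm is not told $\varepsilon$. The inequality is strict in \cite{HP}, and it will be strict in our counterexample.

\section{Replacing Function Values with a Quadratic}\label{sec:method}

\subsection{The model function and the tilt correction}

The tilt correction of \cite[\S 3.1]{HP} replaces $\tilde g_k$ by its projection $g_k$ onto the closed convex set
$$J_k:=\{g:\ f(x_k)+g^\top(z-x_k)\le f(z)\}.$$
This set contains $\partial f(x_k)$, and projection does not increase the distance to any point of $J_k$. Hence there is a vector $\bar g_k$ with
\begin{equation}\label{oracle}
\bar g_k\in\partial f(x_k),\qquad\|g_k-\bar g_k\|\le\varepsilon.
\end{equation}

To describe both variants at once, we introduce a \emph{height function} $h$ and a \emph{threshold} $\tau$:
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Variant}&$h$&$\tau$\\
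\hline
Original \cite{HP}&$f$&$r\stol^2$\\
\hline
Modified&$-q$&$r\stol^2/2$\\
\hline
\end{tabular}
\end{center}
The \emph{cut} at $x_k$ is the affine function
$$\ell_k(x):=h(x_k)+g_k^\top(x-x_k).$$
The model $\phi_k$ is the maximum of a selection of cuts and of one \emph{aggregate} function $a_k$, which summarizes the preceding model.

\subsection{The algorithm}

\noindent\textbf{Algorithm:}
\begin{itemize}
\item[Step 0:] \emph{Initialization.} Take $\stol\ge0$, and put $x_0=z$ and $k=0$.
\item[Step 1:] \emph{Linearization.} Obtain $\tilde g_k$ from the oracle, project it onto $J_k$, and form $\ell_k$.
\item[Step 2:] \emph{Model.} If $k=0$, put $\phi_0=\ell_0$. Otherwise, pick any index set with $\{0,k\}\subseteq\B_k\subseteq\{0,\ldots,k\}$ and put
$$\phi_k=\max\Big\{a_k,\ \max_{i\in\B_k}\ell_i\Big\}.$$
\item[Step 3:] \emph{Proximal Point.} Put $x_{k+1}=\Prox_{\phi_k}^r(z)$ and
$$a_{k+1}(x):=\phi_k(x_{k+1})+r(z-x_{k+1})^\top(x-x_{k+1}).$$
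\item[Step 4:] \emph{Stopping Test.} If the gap $\delta_k:=h(x_{k+1})-\phi_k(x_{k+1})$ is at most $\tau$, return $\hat x=x_{k+1}$.
\item[Step 5:] \emph{Loop.} Replace $k$ by $k+1$ and repeat from Step 1.
\end{itemize}
By \eqref{opt}, $a_{k+1}$ is a supporting affine function of $\phi_k$. Induction on $k$ therefore gives
\begin{equation}\label{sandwich}
a_{k+1}\le\phi_k\le\max_{0\le i\le k}\ell_i.
\end{equation}

\begin{rem}
The displayed algorithm in \cite[\S 3.2]{HP} differs from its derivation in \cite[\S 3.1]{HP} by a sign in the tilt correction and an index shift in the bundle update. We follow the derivation, as do the proofs in \cite{HP}. The tilt correction is never activated in our counterexample.
\end{rem}

\subsection{Relation to earlier work}

The original variant, its tilt correction and the observation \eqref{oracle} are due to Hare and Planiden \cite{HP}. Lemma \ref{lem:gap} below is a condensed form of the classical null-step argument for bundle methods \cite{Kiwiel,CL}, which also underlies \cite[Lemmas 4.7--4.9]{HP}. We use the fact that this argument does not require the cuts to lie below $h$, or $h$ to be convex. Recording the aggregate as a quadratic with a known centre and minimum, as we do in \eqref{master}, is also the viewpoint of quadratic averaging \cite{DFR}.

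The closest antecedent of the modified cuts is the work of Nesterov and Scrimali \cite{NS}. When $h=-q$, identity \eqref{square} gives
$$\ell_i(x)+q(x)=\big(g_i+r(x_i-z)\big)^\top(x-x_i)+\frac r2\|x-x_i\|^2.$$
With exact data, these are the quadratics whose supremum is their merit function for a strongly monotone operator, here $\partial f+\nabla q$. Bundle methods without function values were developed for monotone operators in \cite{BSS}. Absorbing a gradient error into part of the strong convexity, as in \eqref{key}, is a familiar device in the study of inexact oracles; see \cite{DGN}.

Bounded subgradient errors are also treated in \cite{NB,SZ} for subgradient methods, and in \cite{HSS,Noll} for bundle methods that seek approximate critical points. What we add is the counterexample, the sharp bound for the method of \cite{HP}, and the observation that the ingredients above repair that method. We are not aware of an earlier correction of \eqref{claim1} or \eqref{claim2}.

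\section{Convergence}\label{sec:conv}

Let $\Phi_k:=\phi_k(x_{k+1})+q(x_{k+1})$ be the optimal value in Step 3. By \eqref{square} and \eqref{sandwich}, for every $x\in\R^n$,
\begin{equation}\label{master}
\Phi_k+\frac r2\|x-x_{k+1}\|^2=a_{k+1}(x)+q(x)\le\max_{0\le i\le k}\ell_i(x)+q(x).
\end{equation}
We first show that the gap closes as soon as the cuts are bounded above at one point.

\begin{lem}\label{lem:gap}
In either variant, suppose that the algorithm never stops and that $\sup_i\ell_i(y)<\infty$ for some $y\in\R^n$. Then $\{x_k\}$ is bounded, $\delta_k\to0$ and $\stol=0$.
\end{lem}
\begin{proof}
For $k\ge1$ we have $\phi_k\ge a_k$, so the equality in \eqref{master} at index $k-1$ yields
$$\Phi_k\ge a_k(x_{k+1})+q(x_{k+1})=\Phi_{k-1}+\frac r2\|x_{k+1}-x_k\|^2.$$
Thus $\{\Phi_k\}$ is nondecreasing, and \eqref{master} at $x=y$ shows that both $\{\Phi_k\}$ and $\{x_k\}$ are bounded. It follows that $x_{k+1}-x_k\to0$, and by \eqref{oracle} that $\{g_k\}$ is bounded. Since $\phi_k\ge\ell_k$ and $h$ is Lipschitz on bounded sets,
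$$0\le\tau<\delta_k\le h(x_{k+1})-h(x_k)-g_k^\top(x_{k+1}-x_k)\to0.$$
Hence $\delta_k\to0$ and $\tau=0$.
\end{proof}

One estimate at $x^*$ now delivers both the hypothesis of the lemma and the bounds sought in \cite{HP}.

\begin{thm}\label{thm:modified}
At every iteration of the modified variant,
\begin{equation}\label{boundM}
\|x_{k+1}-x^*\|^2\le\frac{2\delta_k}{r}+\frac{\varepsilon^2}{r^2}.
\end{equation}
Consequently, with $\rho:=\varepsilon/r$,
\begin{itemize}
\item[a)] if the algorithm stops, then $\|\hat x-x^*\|\le\sqrt{\stol^2+\rho^2}\le\stol+\rho$;
\item[b)] if $\stol>0$, then the algorithm stops;
\item[c)] if the algorithm never stops, then $\{x_k\}$ is bounded and each of its accumulation points $p$ satisfies $\|p-x^*\|\le\rho$.
\end{itemize}
\end{thm}
\begin{proof}
Put $g^*:=r(z-x^*)\in\partial f(x^*)$ and $d_i:=\|x^*-x_i\|$. Using \eqref{square} with $x=x_i$ and $y=x^*$, and then \eqref{oracle} with the monotonicity of $\partial f$, we obtain
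\begin{equation}\label{key}
\ell_i(x^*)+q(x^*)=(g_i-g^*)^\top(x^*-x_i)-\frac r2d_i^2\le\varepsilon d_i-\frac r2d_i^2\le\frac{\varepsilon^2}{2r}.
\end{equation}
Since $h=-q$, we have $\Phi_k=-\delta_k$, so \eqref{master} at $x=x^*$ gives \eqref{boundM}. Part (a) follows from $\delta_k\le r\stol^2/2$. By \eqref{key}, Lemma \ref{lem:gap} applies with $y=x^*$ to any run that never stops. This gives (b), and together with \eqref{boundM} it gives (c).
\end{proof}

\begin{rem}
The proof uses nothing about $g_k$ except \eqref{oracle}. The modified variant may therefore skip the tilt correction, and then it needs no function values at all. The radius $\varepsilon/r$ in (a) cannot be reduced. If $f(x)=c^\top x$ with $\|c\|<\varepsilon$ and $\tilde g_0=0$, then the algorithm returns $z$, at distance $\|c\|/r$ from $x^*$.
\end{rem}

The original variant is handled in the same way. Its cuts may exceed $f$ at $x^*$ by $\varepsilon d_i$, with no quadratic term to compensate, so we bound $d_i$ directly.

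\begin{thm}\label{thm:original}
At every iteration of the original variant,
\begin{equation}\label{boundO}
\|x_{k+1}-x^*\|^2\le\frac{\delta_k}{r}+\frac{\varepsilon(\|g_0\|+\varepsilon)}{r^2}.
\end{equation}
Statements (a)--(c) of Theorem \ref{thm:modified} hold with $\rho:=\sqrt{\varepsilon(\|g_0\|+\varepsilon)}/r$.
\end{thm}
\begin{proof}
If $\psi$ is finite and convex, $g\in\partial\psi(z)$ and $y=\Prox_\psi^r(z)$, then \eqref{opt} and monotonicity give $(r(z-y)-g)^\top(y-z)\ge0$. Equivalently,
\begin{equation}\label{ball}
\left\|y-z+\frac{g}{2r}\right\|\le\frac{\|g\|}{2r}.
\end{equation}
The tilt correction ensures $\ell_i(z)\le f(z)=\ell_0(z)$ for all $i$. Since $\phi_k\ge\ell_0$, it follows from \eqref{sandwich} that $\phi_k(z)=\ell_0(z)$ and $g_0\in\partial\phi_k(z)$. Thus \eqref{ball} holds for each pair $(y,g)=(x_i,g_0)$, the case $i=0$ being trivial. It also holds for $(x^*,\bar g_0)$. By the triangle inequality,
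$$\|x^*-x_i\|\le\frac{\|\bar g_0\|+\|\bar g_0-g_0\|+\|g_0\|}{2r}\le\frac{\|g_0\|+\varepsilon}{r}=:D.$$
By \eqref{oracle}, $\ell_i(x^*)\le f(x_i)+\bar g_i^\top(x^*-x_i)+\varepsilon D\le f(x^*)+\varepsilon D$. Now \eqref{master} at $x=x^*$ and the strong convexity of $f+q$ give, respectively,
\begin{align*}
\Phi_k+\frac r2\|x_{k+1}-x^*\|^2&\le(f+q)(x^*)+\varepsilon D,\\
(f+q)(x^*)+\frac r2\|x_{k+1}-x^*\|^2&\le(f+q)(x_{k+1})=\Phi_k+\delta_k.
\end{align*}
Adding these proves \eqref{boundO}. Part (a) follows from $\delta_k\le r\stol^2$, and parts (b) and (c) from Lemma \ref{lem:gap} with $y=z$.
\end{proof}

\section{A Worst-Case Test Problem}\label{sec:example}

This section shows that the larger radius in Theorem \ref{thm:original} is unavoidable for the original variant. The iterates are computed exactly, and they are the same for every choice of the sets $\B_k$.

\subsection{The function and the iterates}

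Take $n=1$, $z=0$ and $r=1$. Choose $t\in(0,1)$ with $t^2<\varepsilon$, put $p:=1-t^2$, and define
$$f(x):=u(x)-x,\qquad
u(x):=\begin{cases}
-t^2x,&x\le1-t,\\
t(x-p),&1-t\le x\le p,\\
t(x-p)+(x-p)^2,&x\ge p.
\end{cases}$$
The pieces agree at the breakpoints and the slope is nondecreasing, so $f$ is convex. It is Lipschitz on every bounded set. Replacing it on $[2,\infty)$ by its tangent at $2$ would make it globally Lipschitz without affecting what follows. Since $-(1-t)\in\partial f(1-t)=[-1-t^2,\,-1+t]$, condition \eqref{opt} gives
$$x^*=1-t.$$
At $0$, let the oracle return $-1$, which differs from $f'(0)$ by $t^2<\varepsilon$. At every other point, let it return an exact subgradient. In both cases the returned vector lies in $J_k$, so no tilt correction occurs.

\begin{thm}\label{thm:example}
Define $e_1:=t^2$ and $e_{k+1}:=e_k^2/(t+2e_k)$. On this problem, every iteration $k\ge0$ of the original variant has
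$$x_{k+1}=p+e_{k+1}\quad\mbox{and}\quad\delta_k>0.$$
If $\stol=0$, then the algorithm never stops and $x_k\to p$, where $p-x^*=t-t^2$. If $\stol>0$, then it stops with $\hat x-x^*>t-t^2$.
\end{thm}
\begin{proof}
Note that $0<e_{k+1}<e_k/2$. As $\phi_0(x)=\ell_0(x)=-x$, we have $x_1=1=p+e_1$ and $\delta_0=u(1)>0$.

Let $k\ge1$, and suppose that $x_i=p+e_i$ for $1\le i\le k$. For these $i$,
$$\ell_i(x)-\ell_0(x)=u(x_i)+u'(x_i)(x-x_i)=(t+2e_i)(x-p-e_{i+1}).$$
At $y:=p+e_{k+1}$ these differences are all nonpositive, and the one with $i=k$ vanishes. Since $\phi_k\ge\max\{\ell_0,\ell_k\}$, inequality \eqref{sandwich} gives $\phi_k(y)=\ell_0(y)=\ell_k(y)$. Hence
$$\partial\phi_k(y)\supseteq[g_0,g_k]=[-1,\,-1+t+2e_k].$$
This interval contains $-y$, because $1-t<y<1$. By \eqref{opt}, $x_{k+1}=y$, and $\delta_k=f(y)-\ell_0(y)=u(y)>0$. This completes the induction. The remaining claims follow from $e_k\downarrow0$ and $u(p)=0$.
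\end{proof}

\subsection{Claimed error vs.\ actual error}

\begin{cor}
For the original variant, \eqref{claim1} and \eqref{claim2} are false, and they remain false if $\varepsilon/r$ is multiplied by any absolute constant. The radius in Theorem \ref{thm:original} cannot be multiplied by any constant smaller than $1$.
\end{cor}
\begin{proof}
With $\varepsilon=2t^2$, the ratio $(t-t^2)/\varepsilon$ tends to infinity as $t\to0$. Taking $\stol=0$ for \eqref{claim1} and $\stol=\varepsilon$ for \eqref{claim2} proves the first statement. For the second, fix $\varepsilon\in(0,1)$ and let $t\uparrow\sqrt\varepsilon$. Then $t-t^2\to\sqrt\varepsilon-\varepsilon$, while the radius in Theorem \ref{thm:original} is $\sqrt{\varepsilon(1+\varepsilon)}$. The ratio of these two numbers tends to $1$ as $\varepsilon\to0$.
\end{proof}

For a concrete instance, take $t=0.1$, $\varepsilon=0.02$ and $\stol=0$. The proximal point is $0.9$ and the iterates decrease to $0.99$, so the error is $0.09$ where \eqref{claim1} allows $0.02$. The choice $\stol=0$ is expressly permitted in \cite{HP}. By Theorem \ref{thm:original}, it is the only choice for which the hypothesis of \cite[Theorem 4.10]{HP} can hold.

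The faulty step is \cite[inequality (3.5)]{HP}. From the correct estimates $\ell_i(x)\le f(x)+\varepsilon\|x-x_i\|$, it infers that $\phi_k(x)\le f(x)+\varepsilon\|x-x_i\|$ for \emph{each} bundle index $i$. Taking a maximum on the left, however, requires a maximum on the right as well. In the instance above, with $k=i=1$,
$$\phi_1(x^*)-f(x^*)\ge\ell_0(x^*)-f(x^*)=0.009>0.002=\varepsilon|x^*-x_1|.$$
Geometrically, the first cut is made far from $x^*$, so its small error in slope lifts it above $f$ near $x^*$. Later cuts cannot bring the model back down.

\section{Conclusion}\label{sec:conc}

For small $\varepsilon$, the worst-case limiting error of the method of \cite{HP} is approximately $\sqrt{\varepsilon\|g_0\|}/r$. Placing the cuts at the heights $-\frac r2\|x_i-z\|^2$ and halving the threshold restores the accuracy $\stol+\varepsilon/r$. The modified method solves quadratic programs of the same size, and it needs neither $\varepsilon$ nor a Lipschitz constant as input.

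Two questions are left for future work. The modified model ignores function values, and we have not tested what this costs in practical speed. Also, the original variant serves as a subroutine in the derivative-free $\mathcal{VU}$-algorithm of \cite{HPS}. Theorem \ref{thm:original} shows that the error of this subroutine at a fixed prox-centre still vanishes with $\varepsilon$ and $\stol$, but we have not examined how the slower rate affects the analysis there.

\end{document}
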